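\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Sy}{\mathcal S}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\df}{\operatorname{def}}

\title{\textbf{Improving the Exponent of the Relaxed Greedy Algorithm Is NP-Hard, Even for Fixed Dictionaries of Almost Linear Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

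\begin{abstract}
The Relaxed Greedy Algorithm of DeVore and Temlyakov has error $O(m^{-1/2})$ for every dictionary in a Hilbert space. On their classes $A_\tau(\D)$ with $\tau<1$, there are $m$-term approximants with the much smaller error $O(m^{1/2-1/\tau})$. We prove that a polynomial-time algorithm improving the exponent $1/2$ on one of these classes exists if and only if $\mathsf P=\mathsf{NP}$. This remains true if the dictionaries are fixed in advance and have only $m^{1+\varepsilon}$ atoms. The proof is a deterministic reduction which does not use the PCP theorem. It also shows that the $A_\tau$ quasi-norm for $N$ atoms is NP-hard to approximate within $N^{1/\tau-1-\varepsilon}$, which matches the factor $N^{1/\tau-1}$ given by $\ell_1$ minimization.
\end{abstract}

\section{Introduction}
The Relaxed Greedy Algorithm (RGA) of DeVore and Temlyakov \cite{DT} approximates any element of the convex hull of a dictionary by $m$ atoms, with an error of order $m^{-1/2}$. It needs no assumption on the dictionary, and each step costs one search through the atoms. García \cite{G} asked whether a different relaxation parameter could give the rate $m^{-\alpha/2}$ for some $\alpha>1$. Berná and García \cite{BG} showed that the steps $m^{-\alpha}$ may then fail to converge (see also \cite{B}), and that exact line search gives the order $m^{-1/2}$ again.

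On the whole convex hull no method can do better, because better approximants need not exist. The question becomes a question about algorithms on the smaller classes $A_\tau(\D)$, $\tau<1$. There DeVore and Temlyakov proved that approximants with error $O(m^{1/2-1/\tau})$ always exist. Their proof, however, starts from an expansion of the target, which an algorithm is not given. Faster greedy rates are known under additional hypotheses on the dictionary, such as small entropy \cite{SX}.

We show that, for general dictionaries, any improvement of the exponent $1/2$ in polynomial time is equivalent to $\mathsf P=\mathsf{NP}$. The result applies to every $\tau<1$ and to every way of choosing the atoms and the coefficients. It holds when the algorithm is designed for the dictionary at hand, and when it may use $N^{1-\varepsilon}$ of the $N$ available atoms.

Finding an optimal sparse approximant has long been known to be NP-hard \cite{N,DMA}. Amaldi and Kann \cite{AK} for exact representations, and Foster, Karloff and Thaler \cite{FKT} for approximate ones, showed that the number of terms cannot be approximated within $2^{\log^{1-\delta}N}$, assuming that NP has no quasi-polynomial algorithms (randomized ones in \cite{FKT}). The latter paper also obtains a factor $N^c$, for some $c>0$, from a form of the projection games conjecture. Lin, Mirrokni and Woodruff \cite{LMW} obtain a barrier in terms of the condition number from the small-set expansion hypothesis, and parameterized analogues for codes are studied in \cite{Bh}. Our question requires two things that these results do not provide. A target with $k$ terms must remain hard when $m=k^C$ terms are allowed, with $C$ arbitrarily large. At the same time, the error must stay almost as large as $m^{-1/2}$.

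Several of our tools come from earlier work. We use the expanders of Guruswami, Umans and Vadhan \cite{GUV}, and the fact that expanders almost preserve the $\ell_1$ norm of sparse vectors \cite{BGIKS}. Comparing rows with columns, and applying a reduction to its own output, are ideas from probabilistically checkable proofs \cite{AS}. Signed combinations of assignments were used in a recursive reduction by Dinur, Kindler, Raz and Safra \cite{DKRS}. The new steps are Propositions \ref{width} and \ref{last}. They replace a sparse signed measure on a large set by a few measures on much smaller sets, with $\ell_1$ error bounds that do not depend on the size of the coefficients.

Section \ref{two} contains the definitions and the statements. Section \ref{three} introduces systems of equations between signed measures and proves three technical lemmas. The two reductions are carried out in Sections \ref{four} and \ref{five}, and the main results are deduced in Section \ref{six}.

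\section{Notation and main results}\label{two}
Let $\mathbb H$ be a real Hilbert space. A \textit{dictionary} is a symmetric set $\D\subset\mathbb H$ of unit vectors, called \textit{atoms}, with dense span. For $0<\tau\le1$, the class $A_\tau(\D)$ is the closure of the set of finite sums $\sum a_jg_j$ with $g_j\in\D$ and $\sum|a_j|^\tau\le1$. We write
\[
|f|_\tau:=\inf\{\Lambda>0: f/\Lambda\in A_\tau(\D)\},
\]
and we denote by $\sigma_m(f)$ the distance from $f$ to the linear combinations of $m$ atoms.

\subsection{The RGA and the classes $A_\tau(\D)$}
The RGA forms $G_m=(1-\frac1m)G_{m-1}+\frac1m g_m$, where $g_m\in\D$ maximizes $\langle f-G_{m-1},g\rangle$. The following two estimates are proved in \cite{DT}.

\begin{theorem}\label{dt}
Let $\D$ be a dictionary in a Hilbert space.
\begin{enumerate}
\item If $f\in A_1(\D)$, the RGA satisfies $\|f-G_m\|\le 2m^{-1/2}$.
\item If $f\in A_\tau(\D)$ and $0<\tau<1$, then $\sigma_m(f)\le C_\tau m^{1/2-1/\tau}$.
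\end{enumerate}
\end{theorem}

On $A_1(\D)$ the order $m^{-1/2}$ is optimal even for $\sigma_m$; see the last proposition of \cite{BG}. On $A_\tau(\D)\subset A_1(\D)$ there is room for improvement, and \cite[Question 1]{G} takes the following form.

\begin{question}\label{q}
Are there $\tau\in(0,1)$, $\alpha>1$ and an efficient algorithm which finds, for every dictionary and every $f\in A_\tau(\D)$, an $m$-term approximant with error $O(m^{-\alpha/2})$?
\end{question}

\subsection{Polynomial-time algorithms}
A \textit{dictionary of size $N$} is given by nonzero integer vectors $v_1,\dots,v_N$, with repetitions allowed. Its atoms are $\pm v_j/\|v_j\|_2$, and $\mathbb H$ is their span with the Euclidean norm. A sequence $(\D_N)$ of dictionaries of size $N$ is \textit{explicit} if $\D_N$ can be computed in time polynomial in $N$.

An algorithm receives the dictionary, a rational vector $f$ and an integer $m\le N$, and returns at most $m$ of the vectors $v_j$. Its error $E_m(f)$ is the distance from $f$ to their span, so that no restriction is placed on the coefficients. After a harmless rounding of the norms $\|v_j\|_2$, the RGA runs in polynomial time and has $E_m(f)=O(m^{-1/2})$ on every class $A_\tau(\D)$. Our answer to Question \ref{q} is the following.

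\begin{theorem}\label{main}
Let $0<\tau<1$ and $1<\alpha\le 2/\tau-1$, and let $\gamma\in(0,1)$ be rational. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mathsf P=\mathsf{NP}$.
\item[(b)] There are a polynomial-time algorithm and a constant $C$ such that $E_m(f)\le Cm^{-\alpha/2}$ for all finite dictionaries $\D$, all $f\in A_\tau(\D)$ and all $m$.
\item[(c)] For every explicit sequence $(\D_N)$ there are a polynomial-time algorithm and a constant $C$ such that $E_m(f)\le Cm^{-\alpha/2}$ for all $N$, all $f\in A_\tau(\D_N)$ and the single value $m=\lfloor N^\gamma\rfloor$.
\end{enumerate}
\end{theorem}

The restrictions $\alpha>1$ and $\gamma<1$ are necessary, since the RGA achieves $\alpha=1$ and the error is zero for $m=N$. The theorem concerns exponents, and it makes no claim about logarithmic gains.

\subsection{A gap theorem}
Theorem \ref{main} follows from a more precise statement. The essential point for (c) is that the dictionary depends only on the length of the formula.

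\begin{theorem}\label{gapthm}
For every $\varepsilon\in(0,1/2)$ there is an integer $B$ with the following property. For large $n$ and $N=n^B$, one can compute in polynomial time nonzero vectors $v_1,\dots,v_N\in\{0,\pm1\}^N$, each with at most $N^\varepsilon$ nonzero entries. For every Boolean formula $\varphi$ of length $n$, one can then compute in polynomial time a vector $f_\varphi\in\{0,1\}^N$ such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $f_\varphi$ is a sum of at most $N^\varepsilon$ of the vectors $v_j$.
\item If $\varphi$ is not satisfiable and $1\le m\le N^{1-\varepsilon}$, then every real linear combination $G$ of $m$ of the vectors $v_j$ satisfies
\[
\|f_\varphi-G\|_p\ \ge\ N^{-\varepsilon}\,m^{1/p-1},\qquad 1\le p\le\infty .
\]
\end{enumerate}
\end{theorem}

For $1<p\le2$, the exponent $1-1/p$ is the one attained by relaxed greedy approximation in $L_p$ \cite{DGDS}. The case $p=1$ has a consequence of its own. For a dictionary of size $N$, H\"older's inequality gives $|f|_1\le|f|_\tau\le N^{1/\tau-1}|f|_1$, and $|f|_1$ is the value of a linear program. This estimate of $|f|_\tau$ is essentially the best that can be computed efficiently.

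\begin{corollary}\label{cor}
Let $0<\tau<1$ and $0<\theta<1/\tau-1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates $|f|_\tau$ within a factor $N^\theta$ for dictionaries of size $N$.
\end{corollary}

\section{Systems of signed measures}\label{three}
For a finite set $U$, we regard $x\in\R^U$ as a signed measure, and we call the points of $U$ \textit{labels}. We write $e_a$ for the unit mass at $a$. We say that $x$ is \textit{$m$-sparse} if its support has at most $m$ points, and that a family $(x_i)$ is $m$-sparse if each member is. For a map $\pi$ on $U$, put
\[
(\pi_*x)(z):=\sum_{\pi(a)=z}x(a).
\]
This operation increases neither the $\ell_1$ norm nor the size of the support.

A \textit{system} $\Sy$ has finitely many unknowns $x_i\in\R^{U_i}$ and finitely many equations, of two kinds:
\[
\textit{links}\quad \pi_*x_i=\pi'_*x_j\quad(i\ne j),\qquad\qquad \textit{pins}\quad x_i=e_a .
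\]
Every unknown occurs in some equation, and $|\Sy|$ is the number of equations. The system is \textit{solvable} if it has a solution made of unit masses. The \textit{defect} $\df(x)$ of a family $x=(x_i)$ is the largest $\ell_1$ distance between the two sides of an equation, and
\[
\gap_m(\Sy):=\inf\{\df(x): x\text{ is $m$-sparse}\}.
\]
The \textit{frame} of $\Sy$ consists of everything except the labels $a$ in the pins. In all our constructions, the new frame depends only on the old frame.

Let $\Sigma=\{0,1\}^w$. An \textit{update} of $\Sigma^s$ applies a map $\Sigma^3\to\Sigma^3$, given by its table, to three fixed entries and leaves the others unchanged. A system is \textit{elementary of width $s$ over $\Sigma$} if $U_i=\Sigma^s$ for all $i$ and each link has the form $\omega_*x_i=x_j$ with $\omega$ an update.

We may \textit{pad} such a system. This means replacing $\Sigma^s$ by $\Sigma^s\times\{0,1\}^l$, letting the updates act trivially on the second factor, and replacing $a$ by $(a,0)$ in the pins. Padding preserves solvability. It does not decrease $\gap_m$, as one sees by projecting onto $\Sigma^s$. In particular, we are free to increase $s$ and $w$.

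\subsection{Decodable families}
Throughout, $\E_t$ and $\Pr_t$ refer to the uniform distribution on a finite index set. A family $(\beta_t)$ of maps on $U$ is \textit{$(M,\eta)$-decodable} if for every $S\subset U$ with $|S|\le M$ there are maps $D_t$ into $U$, called \textit{decoders}, such that
\[
\Pr\nolimits_t\,[D_t(\beta_t(a))\ne a]\le\eta\qquad\text{for each }a\in S.
\]
Each $\beta_t$ is injective on the labels that are decoded correctly. Hence, for such a set $S$ and every $M$-sparse $x$,
\begin{equation}\label{iso}
\E_t|\beta_t(S)|\ge(1-\eta)|S|,\qquad \E_t\|\beta_{t*}x\|_1\ge(1-2\eta)\|x\|_1 .
\end{equation}
The next lemma is a version of the expander theorem of \cite{GUV}. We include its short proof.

\begin{lemma}\label{guv}
Let $\F$ be a finite field of characteristic $2$, let $h$ and $q$ be powers of $|\F|$, and let $d,r\ge1$. Put $b=r\,[\F_q:\F]$. In time polynomial in $d,r,h,q$ one can construct $\F$-linear maps $H_t:\F^d\to\F^b$, $t\in\F_q$, which form an $(h^r,dhr/q)$-decodable family.
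\end{lemma}

\begin{proof}
We may assume $q>dhr$. Identify $\F^d$ with the polynomials in $\F[Z]$ of degree less than $d$. Choose an irreducible $E\in\F[Z]$ of degree $d$, which can be done in deterministic polynomial time \cite{Sh}. Put $v_{[i]}=v^{h^i}\bmod E$ and
\[
H_tv:=\bigl(v_{[0]}(t),\dots,v_{[r-1]}(t)\bigr)\in\F_q^r\cong\F^b .
\]
This map is $\F$-linear because $h$ is a power of $|\F|$.

Let $|S|\le h^r$. For $0\le j<|S|$, write $j=\sum_{i<r}j_ih^i$ in base $h$, and consider the square matrix with entry $\prod_iv_{[i]}^{j_i}$ in row $j$ and column $v\in S$. Its determinant has degree at most $dhr|S|$. It is nonzero, since modulo $E$ the matrix is the Vandermonde matrix $(v^j)$. At $Z=t$ the matrix has at most $|H_t(S)|$ distinct columns, so the determinant vanishes there to order at least $|S|-|H_t(S)|$. Therefore
\[
\sum_t|H_t(S)|\ge(q-dhr)|S|.
\]
The same holds for all subsets of $S$. By Hall's theorem, we can assign to each $v\in S$ a set of $q-dhr$ pairs $(t,H_tv)$ so that no pair is assigned twice. Put $D_t(z)=v$ if $(t,z)$ is assigned to $v$, and define $D_t$ arbitrarily elsewhere.
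\end{proof}

\subsection{Moving mass along links}
For $x\in\R^U$, let $\Omega(x)$ be the set of pairs $(a,\lambda)\in U\times\R$ with $\lambda$ strictly between $0$ and $x(a)$. With counting measure in $a$ and Lebesgue measure in $\lambda$, it has total measure $\|x\|_1$.

Consider a link with maps $\pi,\pi'$, and values $x,x'$ of its two unknowns. Suppose that we have chosen sets $G,G'$ of \textit{good} labels, on which $\pi$ and $\pi'$ respectively are injective. We call $(a,\lambda)\in\Omega(x)$ and $(a',\lambda)\in\Omega(x')$ \textit{partners} if $a\in G$, $a'\in G'$ and $\pi(a)=\pi'(a')$. The \textit{loss} of the link is the total measure of the points of $\Omega(x)$ and $\Omega(x')$ that have no partner.

A \textit{move} along the link, in either direction, sends a point to its partner. A \textit{route} is a fixed finite list of moves, each of which is applied to the starting point or to the result of a specified earlier move.

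\begin{lemma}\label{move}
\begin{enumerate}
\item The loss of a link is at most
\[
\|\pi_*x-\pi'_*x'\|_1+2\|x1_{G^c}\|_1+2\|x'1_{(G')^c}\|_1 .
\]
\item Consider a route starting in $\Omega(y)$, and let $\vartheta$ be the sum of the losses over its moves. Let $F$ be a map of labels. Suppose that, whenever the whole route can be completed from $(a,\lambda)$, a specified move ends at $(F(a),\lambda)\in\Omega(y')$. Then
\[
\|y'-F_*y\|_1\le2\vartheta+\|y'\|_1-\|y\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The points with a good label and no partner have total measure $\|\pi_*(x1_G)-\pi'_*(x'1_{G'})\|_1$. The other points without a partner have measure $\|x1_{G^c}\|_1+\|x'1_{(G')^c}\|_1$. The triangle inequality gives the first statement.

Moves are injective and preserve measure. Hence the set $\Omega_0\subset\Omega(y)$ from which the route can be completed has measure $|\Omega_0|\ge\|y\|_1-\vartheta$. The number $y(a)$ is the integral of $\operatorname{sign}\lambda$ over the points of $\Omega(y)$ with label $a$, and similarly for $y'$. Thus the contribution of $\Omega_0$ to $F_*y$ equals the contribution of its image to $y'$. The remaining points have total measure $\|y\|_1+\|y'\|_1-2|\Omega_0|$, which gives the second statement.
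\end{proof}

\subsection{Sketches}
A \textit{sketch} of a finite set $U$ is a system without pins, together with maps $\phi_i:U\to U_i$ such that $\pi\circ\phi_i=\pi'\circ\phi_j$ for each link. Some of its unknowns are distinguished. We denote them by $y_t$ and their maps by $\beta_t$, and for a family $x$ we put
\[
\rho(x):=\E_t\|y_t\|_1 .
\]
For $\mu\in\R^U$, the family $\Phi\mu:=(\phi_{i*}\mu)_i$ satisfies all links exactly. Therefore $\df(x-\Phi\mu)=\df(x)$.

Lemma \ref{move} will produce errors proportional to $\rho(x)$, over which we have no control. The following lemma removes them.

\begin{lemma}\label{correct}
Consider a sketch of $U$ in which $(\beta_t)$ is $(6m,1/8)$-decodable. Suppose that for every $4m$-sparse family $x$ there is a $4m$-sparse $\nu\in\R^U$ with
\begin{equation}\label{rough}
\rho(x-\Phi\nu)\le\tfrac1{10}\rho(x)+K\df(x).
\end{equation}
Then for every $m$-sparse family $x$ there is a $3m$-sparse $\mu\in\R^U$ with
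\[
\rho(x-\Phi\mu)\le10K\df(x).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} For $W\subset U$, put $S_t=\operatorname{supp}(y_t)\cup\beta_t(W)$. Start with $W=\emptyset$. As long as some $a\notin W$ satisfies $\Pr_t[\beta_t(a)\in S_t]\ge1/2$, add it to $W$ and update the sets $S_t$. Each addition increases $\E_t|S_t|$ by at most $1/2$. By \eqref{iso}, while $|W|\le6m$ we have
\[
\tfrac78|W|\le\E_t|S_t|\le m+\tfrac12|W| .
\]
The process therefore stops with $|W|\le3m$.

\medskip
\noindent\emph{Step 2.} Choose $\mu$ supported on $W$ so that $\rho_0:=\rho(x-\Phi\mu)$ is minimal. The family $\tilde x=x-\Phi\mu$ is $4m$-sparse, and its member $\tilde y_t$ is supported on $S_t$. Let $\nu$ be given by \eqref{rough} for $\tilde x$. Put $\rho_1=\rho(\tilde x-\Phi\nu)$ and $\nu'=\nu1_{W^c}$.

Outside $S_t$ we have $\tilde y_t-\beta_{t*}\nu=-\beta_{t*}\nu'$. By the stopping rule, the restriction of $\beta_{t*}\nu'$ to $S_t$ has expected norm at most $\frac12\|\nu'\|_1$. Hence \eqref{iso} gives $\rho_1\ge(\frac34-\frac12)\|\nu'\|_1$. Since $\mu+\nu-\nu'$ is supported on $W$, minimality yields
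\[
\rho_0\le\rho_1+\|\nu'\|_1\le5\rho_1\le\tfrac12\rho_0+5K\df(x). \qedhere
\]
\end{proof}

\section{Reduction of the width}\label{four}
We now arrange a label as a square matrix and shorten either its rows or its columns. The two operations commute, which allows us to compare their results.

\begin{proposition}\label{width}
There is an absolute constant $C$ with the following property. Let $\Sy$ be elementary of width $s\ge C$ over $\{0,1\}^w$, and let $ws^{1/8}\ge\log_2m$. In time polynomial in $|\Sy|$, $s$ and $2^w$, one can construct an elementary system $\Sy'$ of width $\lceil s^{3/4}\rceil$ over $\{0,1\}^w$ which is solvable if $\Sy$ is, and which satisfies
\[
|\Sy'|\le(2^ws)^C|\Sy|,\qquad \gap_m(\Sy')\ge s^{-C}\gap_{3m}(\Sy).
\]
\end{proposition}

\begin{proof}
Identify $\{0,1\}^w$ with the field $\F$ of order $h=2^w$. Put $d=\lceil\sqrt s\,\rceil$ and $r=\lceil2s^{1/8}\rceil$, and let $q$ be the least power of $h$ with $q\ge hs^3$. Let $H_t\in\F^{b\times d}$ be the matrices of Lemma \ref{guv}, and put $\eta=dhr/q$. Then $q\le h^2s^3$ and $b\le r(2+3\log_2s)$. For large $s$,
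\[
h^r\ge ms^3,\qquad \eta\le s^{-2},\qquad b+3\le d,\qquad 2(b+3)d+3\le s^{3/4}.
\]
After padding, the labels of $\Sy$ are matrices $X\in U:=\F^{d\times d}$.

Right multiplication by $H_t^\top$ applies $H_t$ to each row. Decoding row by row shows that these maps are $(6m,d\eta)$-decodable on matrices with at most $d$ rows. The same holds for left multiplication by $H_t$ on matrices with at most $d$ columns. Note that $d\eta\le1/8$.

\medskip
\noindent\emph{Step 1. The sketch.} For a set $c$ of three row indices, let $X_c$ be the corresponding rows of $X$. For $\xi,t\in\F_q$ and every $c$, we introduce unknowns $x_{\xi,c}$ and $y_t$, with maps
\[
\phi_{\xi,c}(X)=(H_\xi X,\,X_c)\in\F^{b\times d}\times\F^{3\times d},\qquad \beta_t(X)=XH_t^\top\in\F^{d\times b}.
\]
We link each $x_{\xi,c}$ to each $y_t$ through the maps
\[
(V,R)\mapsto(VH_t^\top,\,RH_t^\top),\qquad Y\mapsto(H_\xi Y,\,Y_c).
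\]
This is a sketch of $U$. Let $x$ be a $4m$-sparse family for it, and write $\rho=\rho(x)$ and $\delta=\df(x)$. Averaging the links over $t$ and using \eqref{iso}, we obtain
\begin{equation}\label{up}
\|x_{\xi,c}\|_1\le2(\rho+\delta)\qquad\text{for all }\xi,c.
\end{equation}

\medskip
\noindent\emph{Step 2. Recovering a measure on $U$.} For each $\xi$, choose decoders $(D^\xi_t)_t$ for the set of all rows of all labels in the supports of the $x_{\xi,c}$, with $c$ arbitrary. This set has at most $4md^4\le h^r$ elements. For each $t$, choose decoders $(\widetilde D^t_\xi)_\xi$ for the set of all columns of the labels in the support of $y_t$.

On the link between $x_{\xi,c}$ and $y_t$, call $(V,R)$ good if $D^\xi_t$ decodes all its rows correctly. Call $Y$ good if $\widetilde D^t_\xi$ decodes all its columns correctly. By Lemma \ref{move} and \eqref{up}, for fixed $c$ and independent uniform $\xi,t$, the expected loss is at most
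\[
\delta+4d\eta(\rho+\delta)+2d\eta\rho\le2\delta+6d\eta\rho .
\]

Fix $d$ triples $c$ which together cover all rows, and take $t_0,\xi,t$ independent and uniform. Consider the route which starts at $(Y,\lambda)\in\Omega(y_{t_0})$ and, for each of these triples, moves from the starting point to $x_{\xi,c}$ and then on to $y_t$. It has $2d$ moves. Let $X=\Delta(Y)\in U$ be obtained by applying $D^\xi_{t_0}$ to the rows of $Y$.

Suppose that the route can be completed. The first move for $c$ reaches a good label $(V,R)$ with $VH_{t_0}^\top=H_\xi Y$ and $RH_{t_0}^\top=Y_c$. Decoding the rows shows that $R=X_c$ and that $V$ does not depend on $c$. The second move reaches a good label $Y'$ with
\[
H_\xi Y'=VH_t^\top,\qquad Y'_c=X_cH_t^\top .
\]
Decoding the columns in the first identity shows that $Y'$ does not depend on $c$ either. Since the triples cover all rows, the second identity gives $Y'=\beta_t(\Delta(Y))$.

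Put $\nu=\Delta_*y_{t_0}$. This measure is $4m$-sparse and depends only on $t_0$ and $\xi$. Since $\|y_t\|_1-\|y_{t_0}\|_1$ has mean zero, Lemma \ref{move} gives
\[
\E_{t_0,\xi}\,\rho(x-\Phi\nu)\le4d\,(2\delta+6d\eta\rho)\le8d\delta+\tfrac1{10}\rho .
\]
Thus \eqref{rough} holds with $K=8d$ for some choice of $t_0$ and $\xi$.

Now let $x$ be $m$-sparse with defect at most $\delta$. We apply Lemma \ref{correct}, and then \eqref{up} to the $4m$-sparse family $x-\Phi\mu$. This gives a $3m$-sparse $\mu$ such that
\begin{equation}\label{rec}
\E_t\|y_t-\beta_{t*}\mu\|_1\le80d\delta,\qquad \|x_{\xi,c}-(\phi_{\xi,c})_*\mu\|_1\le162d\delta\quad\text{for all }\xi,c .
\end{equation}

\medskip
\noindent\emph{Step 3. Translating the equations.} Define a system $\Sy^\circ$ by replacing each unknown $x_i$ of $\Sy$ with a copy $(x^i_{\xi,c},y^i_t)$ of the sketch. A pin $x_i=e_a$ becomes the pins $y^i_t=e_{\beta_t(a)}$, $t\in\F_q$.

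For a link $\omega_*x_i=x_j$, choose $c$ containing the rows of the three entries on which $\omega$ acts. The matrix $\omega(X)-X$ depends only on $X_c$, and we denote it by $\Theta(X_c)$. For every $\xi$, link $x^i_{\xi,c}$ to $x^j_{\xi,c}$ through the maps
\[
(V,R)\mapsto V+H_\xi\Theta(R),\qquad (V,R)\mapsto V .
\]
They send $\phi_{\xi,c}(X)$ to $H_\xi\,\omega(X)$ and $H_\xi X$ respectively. Hence $\Sy^\circ$ is solvable if $\Sy$ is.

Take an $m$-sparse family of defect $\delta$ for $\Sy^\circ$, and let $\mu_i$ be given by \eqref{rec} for the $i$-th copy. For a link of $\Sy$, the measure $\omega_*\mu_i-\mu_j$ is $6m$-sparse, and its image under each map $X\mapsto H_\xi X$ has norm at most $325d\delta$. By \eqref{iso}, its own norm is at most $650d\delta$. For a pin we obtain $\|\mu_i-e_a\|_1\le162d\delta$ in the same way. Therefore
\[
\gap_{3m}(\Sy)\le650d\,\gap_m(\Sy^\circ).
\]

\medskip
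\noindent\emph{Step 4. Returning to elementary form.} Put $s'=\lceil s^{3/4}\rceil$. Each map $\pi$ in a link of $\Sy^\circ$ has at most $(b+3)d$ inputs and at most as many outputs. The outputs are linear in the inputs and in the three values produced by at most one update. Hence a composition of $O(s^2)$ updates of $\F^{s'}$ sends $(a,z)$ to $(\pi(a),0)$ for all $a$ and $z$. Indeed, we clear the spare entries, compute the three values, accumulate the linear forms, copy them to the front, and clear the rest.

To form $\Sy'$, regard each unknown of $\Sy^\circ$ as a measure on $\F^{s'}$, and complete the labels in the pins with zeros. Replace each link $\pi_*x_i=\pi'_*x_j$ by two chains of elementary links. They start at $x_i$ and $x_j$, carry out the updates for $\pi$ and $\pi'$ through new unknowns, and end at a common new unknown.

Solutions of $\Sy^\circ$ by unit masses extend to $\Sy'$. Conversely, take an $m$-sparse family of defect $\delta$ for $\Sy'$, and project the original unknowns onto their leading entries. By the triangle inequality along the chains, this gives an $m$-sparse family of defect $O(s^2\delta)$ for $\Sy^\circ$. Finally, $|\Sy'|=O(s^2q^2d^3|\Sy|)$.
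\end{proof}

\section{Reduction of the number of labels}\label{five}
Iterating Proposition \ref{width} leads to a bounded width, and so to label sets whose size is a large power of $m$. To bring this power close to one, we accumulate all but three entries of a label in a single group element.

\begin{lemma}\label{additive}
Fix $\eta\in(0,1)$. For large $m$ and $w\le\log_2m$, one can construct in time polynomial in $m$ an $\F_2$-vector space $\Gamma$ with $|\Gamma|\le m^{1+o(1)}$, a set $Q$ with $|Q|=m^{o(1)}$, and maps $K_t:\{0,1\}^w\to\Gamma$, $t\in Q$, such that the family
\[
(z,u)\mapsto z+K_t(u)
\]
is $(6m,\eta)$-decodable on $\Gamma\times\{0,1\}^w$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{guv} with $\F=\F_2$, $d=\lceil3\log_2m\rceil$, $h=2^{\lceil\sqrt{\log_2m}\,\rceil}$ and $r=\lceil\log_h(6m)\rceil$. Let $q$ be the least power of two with $q\ge dhr/\eta$, and put $Q=\F_q$. Then $q=m^{o(1)}$ and
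\[
2^b=q^r\le6mh\,(2dr/\eta)^r=m^{1+o(1)} .
\]

We look for a small subspace $\Gamma\subset\F_2^d$ with $H_t\Gamma=H_t\F_2^d$ for all $t$. Let $I_t$ be the index of $H_t\Gamma$ in $H_t\F_2^d$. Adjoining a uniformly random vector to $\Gamma$ halves $I_t$ with probability $1-1/I_t$ and otherwise leaves it unchanged. On average it therefore halves the integer $\sum_t(I_t-1)$. For $\Gamma=\{0\}$ this integer is less than $q2^b$. Choosing the best of the $2^d=O(m^3)$ vectors at each step, we reach zero with $|\Gamma|\le q2^b$.

For large $m$ we have $\dim\Gamma+w\le d$. We can thus identify $\{0,1\}^w$ with a subspace of $\F_2^d$ that meets $\Gamma$ only in $0$. Choose $K_t(u)\in\Gamma$ with $H_tK_t(u)=H_tu$. Then $H_t(z+K_t(u))=H_t(z+u)$, and $z+u$ determines $(z,u)$. So the decoders of $(H_t)$ provide the required decoders.
\end{proof}

\begin{proposition}\label{last}
Fix $s\ge3$. Let $m$ be large, and let $\Sy$ be elementary of width $s$ over $\Sigma=\{0,1\}^w$, where $w\le\log_2m$. In time polynomial in $m$ and $|\Sy|$, one can construct a system $\Sy^*$ which is solvable if $\Sy$ is, and which satisfies
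\[
|\Sy^*|\le m^{o(1)}|\Sy|,\qquad \gap_m(\Sy^*)\ge c_s\gap_{3m}(\Sy)
\]
with $c_s>0$. Its label sets, and the target sets of its links, have at most $2^{3w}m^{1+o(1)}$ elements.
\end{proposition}

\begin{proof}
Use Lemma \ref{additive} with $\eta=1/(1600s^2)$, and pad $\Sy$ so that its label set is $U=\Gamma\times\Sigma^s$.

\medskip
\noindent\emph{Step 1. The sketch.} For $\mathbf t\in Q^s$ and $J\subset\{1,\dots,s\}$ with $|J|\le3$, put
\[
\phi_{J,\mathbf t}(v,u)=\Bigl(v+\sum_{i\notin J}K_{t_i}(u_i),\ u_J\Bigr)\in\Gamma\times\Sigma^J .
\]
We introduce one unknown $x_{J,\mathbf t}$ for each $J$ and each $(t_i)_{i\notin J}$. Thus $x_{J,\mathbf t}$ does not depend on the $t_j$ with $j\in J$. The distinguished unknowns are $y_{\mathbf t}=x_{\emptyset,\mathbf t}$, with $\beta_{\mathbf t}=\phi_{\emptyset,\mathbf t}$. For $j\in J$, we link $x_{J,\mathbf t}$ to $x_{J\setminus\{j\},\mathbf t}$ through the map
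\begin{equation}\label{drop}
(z,u_J)\mapsto\bigl(z+K_{t_j}(u_j),\ u_{J\setminus\{j\}}\bigr)
\end{equation}
and the identity. This is a sketch of $U$.

The maps \eqref{drop}, indexed by $t_j$, are $(6m,\eta)$-decodable. The map $\beta_{\mathbf t}$ is a composition of $s$ maps of this form with independent indices. Choosing at each stage decoders for the current image of the given set, we see that $(\beta_{\mathbf t})$ is $(6m,s\eta)$-decodable, and $s\eta\le1/8$.

Let $x$ be a $4m$-sparse family, and write $\rho=\rho(x)$ and $\delta=\df(x)$. By \eqref{iso},
\[
\E_{\mathbf t}\|x_{J,\mathbf t}\|_1\le2\bigl(\E_{\mathbf t}\|x_{J\setminus\{j\},\mathbf t}\|_1+\delta\bigr).
\]
Using this at most three times, we get
\begin{equation}\label{up2}
\E_{\mathbf t}\|x_{J,\mathbf t}\|_1\le8\rho+14\delta\qquad\text{for every }J .
\end{equation}

\medskip
\noindent\emph{Step 2. Recovering a measure on $U$.} For each unknown $x_{J,\mathbf t}$ and each $j\in J$, choose decoders of the family \eqref{drop} for the support of that unknown. On the corresponding links, a label of $x_{J,\mathbf t}$ is good if it is decoded correctly, and all labels of $x_{J\setminus\{j\},\mathbf t}$ are good. By Lemma \ref{move} and \eqref{up2}, for fixed $J,j$ and uniform $\mathbf t$ the expected loss is at most $2\delta+16\eta\rho$.

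For $z\in\Gamma$, define $\Delta_{\mathbf t}(z)=(v,u)\in U$ as follows. Apply to $z$ the decoder of the link between $x_{\{i\},\mathbf t}$ and $y_{\mathbf t}$, and let $u_i$ be the second component of the result. Then put $v=z-\sum_iK_{t_i}(u_i)$. By construction, $\beta_{\mathbf t}(\Delta_{\mathbf t}(z))=z$.

Suppose that $\mathbf t$ and $\mathbf t'$ agree outside the coordinate $k$. Starting from $(z,\lambda)\in\Omega(y_{\mathbf t})$, move to $x_{\{k\},\mathbf t}=x_{\{k\},\mathbf t'}$ and then to $y_{\mathbf t'}$, arriving at $(z',\lambda)$. In addition, for each $i\ne k$, move from the point reached in $x_{\{k\},\mathbf t}$ to $x_{\{i,k\},\mathbf t}$, and continue from there along both paths
\[
x_{\{i,k\},\mathbf t}\to x_{\{i\},\mathbf t}\to y_{\mathbf t},\qquad\quad x_{\{i,k\},\mathbf t}\to x_{\{i\},\mathbf t'}\to y_{\mathbf t'} .
\]
This route has at most $5s$ moves. We claim that, if it can be completed, then
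\begin{equation}\label{same}
\Delta_{\mathbf t}(z)=\Delta_{\mathbf t'}(z').
\end{equation}
The label reached in $x_{\{k\},\mathbf t}$ is decoded correctly from both $z$ and $z'$. So the two sides of \eqref{same} have the same entry $u_k$, and $z-z'=K_{t_k}(u_k)-K_{t'_k}(u_k)$. Next let $i\ne k$. The maps \eqref{drop} commute, so the two displayed paths end at the labels $z$ and $z'$. Their middle labels have the same second component, and they are decoded correctly from $z$ and $z'$ respectively. Hence the entries $u_i$ agree as well. The formula for $z-z'$ now shows that the components $v$ agree, which proves \eqref{same}.

Take $\mathbf t^0$ and $\mathbf t^1$ independent and uniform, and pass from one to the other by changing one coordinate at a time. Each intermediate index is uniform. Concatenating the $s$ routes gives a route with at most $5s^2$ moves. By \eqref{same}, whenever it can be completed, it takes the label $z$ of $y_{\mathbf t^0}$ to the label $\beta_{\mathbf t^1}(\Delta_{\mathbf t^0}(z))$ of $y_{\mathbf t^1}$. For the $4m$-sparse measure $\nu=(\Delta_{\mathbf t^0})_*y_{\mathbf t^0}$, Lemma \ref{move} gives
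\[
\E_{\mathbf t^0}\,\rho(x-\Phi\nu)\le10s^2(2\delta+16\eta\rho)=20s^2\delta+\tfrac1{10}\rho .
\]
So \eqref{rough} holds with $K=20s^2$. By Lemma \ref{correct}, and by \eqref{up2} applied to $x-\Phi\mu$, every $m$-sparse family $x$ of defect at most $\delta$ admits a $3m$-sparse $\mu$ with
\begin{equation}\label{rec2}
\E_{\mathbf t}\|x_{J,\mathbf t}-(\phi_{J,\mathbf t})_*\mu\|_1=O(s^2\delta)\qquad\text{for every }J .
\end{equation}

\medskip
\noindent\emph{Step 3. Translating the equations.} To form $\Sy^*$, replace each unknown $x_i$ of $\Sy$ by a copy $(x^i_{J,\mathbf t})$ of the sketch. A pin $x_i=e_a$ becomes the pins $y^i_{\mathbf t}=e_{\beta_{\mathbf t}(a)}$. If an update $\omega$ acts on the entries $J$, it also acts on $\Gamma\times\Sigma^J$, and $\phi_{J,\mathbf t}\circ\omega=\omega\circ\phi_{J,\mathbf t}$. The link $\omega_*x_i=x_j$ becomes the links $\omega_*x^i_{J,\mathbf t}=x^j_{J,\mathbf t}$. Solvability is preserved, and $|\Sy^*|=O(s^3|Q|^s|\Sy|)$. The label sets and the target sets of the links have at most $|\Gamma||\Sigma|^3$ elements.

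Take an $m$-sparse family of defect $\delta$ for $\Sy^*$, and let $\mu_i$ be given by \eqref{rec2} for the $i$-th copy. The map $\beta_{\mathbf t}$ factors through $\phi_{J,\mathbf t}$. Hence, for each link or pin of $\Sy$, the image under $\beta_{\mathbf t}$ of $\omega_*\mu_i-\mu_j$ or of $\mu_i-e_a$ has expected norm $O(s^2\delta)$. These measures are $6m$-sparse. By \eqref{iso}, the family $(\mu_i)$ has defect $O(s^2\delta)$ for $\Sy$.
\end{proof}

\section{Proof of the main results}\label{six}

\begin{proof}[Proof of Theorem \ref{gapthm}]
Put $N=n^B$ and $M=\lfloor N^{1-\varepsilon}\rfloor$. The integer $B$ and a large constant $S$ will be chosen in terms of $\varepsilon$.

\medskip
\noindent\emph{Step 1. The initial system.} Let $V(\psi,a)$ be $1$ if $\psi\in\{0,1\}^n$ encodes a formula satisfied by the assignment $a\in\{0,1\}^n$, and $0$ otherwise. A circuit for $V$ gives a width $s_0$ with $n\le s_0\le n^{O(1)}$ and updates $\omega_1,\dots,\omega_l$ of $\{0,1\}^{s_0}$, with $l=n^{O(1)}$, whose composition is
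\[
(\psi,a,z)\mapsto(\psi,V(\psi,a),0,\dots,0).
\]
Let $\Sy_0$ consist of the links $(\omega_i)_*x_{i-1}=x_i$ and the pin $x_l=e_{(\varphi,1,0,\dots,0)}$. Its frame depends only on $n$. If $\varphi$ is satisfiable, then $\Sy_0$ is solvable. Otherwise the pinned label is not in the range of the composition. The image of any $x_0$ is then at distance at least $1$ from the pinned unit mass, so $\gap_m(\Sy_0)\ge1/(l+1)$ for every $m$.

\medskip
\noindent\emph{Step 2. Iteration.} Put $s_{j+1}=\lceil s_j^{3/4}\rceil$, and let $k$ be the first index with $s_k<S$. Up to that index, $\log s_j$ decreases geometrically. Hence, with absolute constants,
\[
k=O(\log\log n),\qquad \sum_{j<k}\log s_j=O(\log n),\qquad \sum_{j<k}s_j^{-1/8}=O(S^{-1/8}).
\]
For $j<k$, put $w_j=\lceil s_j^{-1/8}\log_2N\rceil$ and $m_j=3^{k-j}M$. The numbers $w_j$ do not decrease, and $m_j\le N$ for large $n$. We obtain $\Sy_{j+1}$ by padding $\Sy_j$ to the alphabet $\{0,1\}^{w_j}$ and applying Proposition \ref{width} with sparsity $m_j$. Finally, we apply Proposition \ref{last} to $\Sy_k$ with sparsity $M$. This is possible because $3\le s_k<S$ and $w_{k-1}\le1+S^{-1/8}\log_2N\le\log_2M$.

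The resulting system $\Sy^*$ is solvable if $\varphi$ is satisfiable. For an absolute constant $C_1$ and large $n$, we have
\[
|\Sy^*|\le n^{C_1}N^{C_1S^{-1/8}+o(1)},
\]
and $\gap_M(\Sy^*)\ge n^{-C_1}$ if $\varphi$ is not satisfiable. The label sets and target sets have at most $N^{1-\varepsilon+3S^{-1/8}+o(1)}$ elements.

Choose $S$ so large that $(C_1+3)S^{-1/8}\le\varepsilon/8$, and take $B\ge8C_1/\varepsilon$. For large $n$, we then have $|\Sy^*|\le N^{\varepsilon/3}$, and the label sets and target sets have at most $N^{1-\varepsilon/2}$ elements. In the unsatisfiable case, $\gap_M(\Sy^*)\ge2N^{-\varepsilon}$. All the systems involved are constructed in time polynomial in $N$.

\medskip
\noindent\emph{Step 3. The dictionary.} Write $\Sy^*$ as a linear system $\mathbf Ax=f_\varphi$. It has a column for each unknown and each of its labels, and a row for each equation and each point of the set on which that equation is posed. There are at most $2|\Sy^*|$ unknowns, so $\mathbf A$ has at most $N$ rows and at most $N$ columns. We let $v_1,\dots,v_N$ be its columns, repeating columns and adding zero rows as needed. They depend only on the frame, and hence only on $n$.

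A column has exactly one nonzero entry, equal to $\pm1$, for each equation in which its unknown occurs. The vector $f_\varphi$ has one entry $1$ for each pin and is zero elsewhere. A solution by unit masses writes $f_\varphi$ as a sum of at most $2|\Sy^*|\le N^\varepsilon$ columns.

Suppose that $\varphi$ is not satisfiable, and let $G=\mathbf Ax$, where $x$ has at most $m\le M$ nonzero entries. On the rows of some equation, $f_\varphi-G$ has $\ell_1$ norm at least $2N^{-\varepsilon}$. It has at most $m+1\le2m$ nonzero entries on these rows. By H\"older's inequality,
\[
\|f_\varphi-G\|_p\ge2N^{-\varepsilon}(2m)^{1/p-1}\ge N^{-\varepsilon}m^{1/p-1}. \qedhere
\]
\end{proof}

In the remaining proofs, $\D_N$ is the dictionary generated by the vectors of Theorem \ref{gapthm}. For the values of $N$ not covered by that theorem we use the canonical basis, so that $(\D_N)$ is explicit. Since $\|v_j\|_2\le N^{\varepsilon/2}$, a satisfiable formula gives
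\begin{equation}\label{yes}
|f_\varphi|_\tau\le N^{\varepsilon/\tau+\varepsilon/2}\le N^{2\varepsilon/\tau}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). The squared distance from $f$ to the span of a given set of the $v_j$ is a rational number computable in polynomial time. Minimizing it over sets of $m$ vectors is an NP optimization problem, so it can be solved in polynomial time. Then $E_m(f)=\sigma_m(f)$, and (b) follows from Theorem \ref{dt}. Clearly (b) implies (c).

Assume (c). Choose a rational $\varepsilon\in(0,1/2)$ with $\varepsilon\le1-\gamma$ and $4\varepsilon/\tau<\gamma(\alpha-1)/2$, and a rational $\kappa\in[2\varepsilon/\tau,3\varepsilon/\tau]$. Given $\varphi$, run the algorithm for $(\D_N)$ on $f_\varphi/\lceil N^\kappa\rceil$ with $m=\lfloor N^\gamma\rfloor$. If it does not return at most $m$ vectors within its time bound, we reject $\varphi$. Otherwise let $\Delta$ be the distance from $f_\varphi$ to their span.

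If $\varphi$ is satisfiable, the input belongs to $A_\tau(\D_N)$ by \eqref{yes}. Hence, for large $n$,
\[
\Delta\le C\lceil N^\kappa\rceil m^{-\alpha/2}<N^{-\varepsilon}m^{-1/2}.
\]
If $\varphi$ is not satisfiable, Theorem \ref{gapthm} gives $\Delta\ge N^{-\varepsilon}m^{-1/2}$. Since $\Delta^2$ can be computed exactly, satisfiability can be decided in polynomial time, which proves (a).
\end{proof}

The dictionary in this proof depends only on $n$. Thus the obstruction persists if the algorithm in (c) may use polynomially many bits obtained from an arbitrarily expensive preprocessing of $\D_N$. In that case the same argument gives $\mathsf{NP}\subset\mathsf{P/poly}$.

\begin{proof}[Proof of Corollary \ref{cor}]
If $f_\varphi$ is outside the span of $\D_N$, then $\varphi$ is not satisfiable, and linear algebra detects this. Suppose that $\varphi$ is not satisfiable and that $f_\varphi=\sum a_jg_j$ with $g_j\in\D_N$ and $|a_1|\ge|a_2|\ge\cdots$. Put $m=\lfloor N^{1-\varepsilon}\rfloor$. Each atom has $\|g_j\|_1\le N^{\varepsilon/2}$, and $|a_m|\le m^{-1/\tau}\|a\|_\tau$. Theorem \ref{gapthm} with $p=1$ gives
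\[
N^{-\varepsilon}\le N^{\varepsilon/2}\sum_{j>m}|a_j|\le N^{\varepsilon/2}|a_m|^{1-\tau}\|a\|_\tau^\tau\le N^{\varepsilon/2}m^{1-1/\tau}\|a\|_\tau .
\]
Therefore $|f_\varphi|_\tau\ge N^{-3\varepsilon/2}m^{1/\tau-1}$. The ratio between this bound and \eqref{yes} is $N^{1/\tau-1-O(\varepsilon/\tau)}$, which exceeds $N^\theta$ if $\varepsilon$ is small and $n$ is large. An approximation within the factor $N^\theta$ would thus decide satisfiability.
\end{proof}

\end{document}
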